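# Almost root-n frontier estimation under unknown symmetric noise and very smooth inefficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A production frontier is estimated from one cross section in which the observed input is the sum of the frontier, a nonnegative inefficiency and an independent noise. Neither distribution is parametric. The inefficiency density is a power of the distance to the frontier times a function that is positive at the frontier and Gevrey smooth of order $\gamma$ on the whole half-line. The noise is symmetric, and its characteristic function is bounded below by a multiple of $\exp(-A|t|^\beta)$, with $\beta\le2$. We define a closed-form estimator and determine the minimax risk, up to constants in the exponent, when the constant defining the class is large enough. If $\beta\gamma<1$, the risk is $n^{-1/2}\exp\{\Theta((\log n)^\theta)\}$ with $\theta=\beta(1+\gamma)/(1+\beta)<1$, and uniformly valid confidence intervals of length $n^{-1/2+o(1)}$ exist. If $\beta\gamma=1$, the rate is polynomial with an exponent below $1/2$. If $\beta\gamma>1$, no polynomial rate is attainable. For normal noise with unknown variance, a polynomial rate is attainable if and only if $\gamma\le1/2$. When $\beta\gamma<1$ and the model varies smoothly with the outputs, the frontier function is estimated at a point at the usual regression rate, up to a factor $n^{o(1)}$.

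*Keywords:* Production frontier, deconvolution, symmetric measurement error, minimax rate, confidence interval

## 1 Introduction

Efficiency analysis compares the input $X$ of a production unit with the smallest input $\varphi(y)$ that can produce its output $y\in\mathbb R^q_+$. The difference $U\ge0$ is the inefficiency of the unit. When the input is recorded with an error $\varepsilon$, the observation at a given output level is

$$Z=\varphi+U+\varepsilon, \tag{1.1}$$

and the frontier $\varphi$ is the left endpoint of a distribution that is not observed.

Parametric stochastic frontier models specify both laws in (1.1). The noise is usually normal, and the inefficiency is half-normal (Aigner, Lovell, & Schmidt, 1977), exponential (Meeusen & van den Broeck, 1977) or gamma (Greene, 1990). These models give root-$n$ estimators and confidence intervals, but the level of the frontier then rests on the chosen families.

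Schwarz, Van Bellegem, and Florens (2010) removed the parametric assumption on $U$. For normal noise with unknown variance, they obtained a consistent frontier estimator by inserting a deconvolved survival function into the $m$-frontier of Cazals, Florens, and Simar (2002). They left the rate of convergence open. The published rates that we know for this problem are logarithmic, and slow convergence is still cited as a reason for using parametric models (Ben-Moshe & Genesove, 2026).

This article asks when a frontier can be estimated at a polynomial rate although neither law is parametric. We use a different estimator and a different set of assumptions. The noise may have any symmetric law whose characteristic function stays above a multiple of $\exp(-A|t|^\beta)$, where $0<\beta\le2$. The inefficiency density is $u^{\alpha-1}g(u)$, where $\alpha$ and $g$ are unknown, $g(0)>0$, and the $j$-th derivative of $g$ grows at most like $A^j(j!)^\gamma$ in a weighted $L^1$ norm. This is a strong smoothness assumption. It nevertheless defines an infinite-dimensional class, and it is satisfied by each of the three classical families.

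The answer depends on the product $\beta\gamma$. For $A$ large enough, and with $\theta=\beta(1+\gamma)/(1+\beta)$, the minimax risk is as follows.

| Regime | Minimax risk | Example of a model in the class |
|---|---|---|
| $\beta\gamma<1$ | $n^{-1/2}\exp\{\Theta((\log n)^{\theta})\}$, $\theta<1$ | mixture of exponentials with normal noise; half-normal with Student noise |
| $\beta\gamma=1$ | between $n^{-1/2+c}$ and $n^{-c}$ | half-normal with normal noise |
| $\beta\gamma>1$ | $\exp\{-\Theta((\log n)^{1/(\beta\gamma)})\}$ | half-Cauchy with normal noise |

In the first regime the risk is $n^{-1/2+o(1)}$, and the studentized estimator is asymptotically normal around the true frontier, uniformly over the class. In particular, normal noise does not force a logarithmic rate, even when its variance is unknown and the density of $X$ is discontinuous.

Section 2 reviews earlier work and the origin of our tools. Section 3 treats model (1.1) and contains the main results. Section 4 lets the frontier depend on the outputs, and Section 5 lists what remains open. All proofs are in the appendix.

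## 2 Boundary estimation from noisy observations

Earlier nonparametric work can be sorted by what it assumes about the noise.

A first group of papers takes the noise to be known or small. Goldenshluger and Tsybakov (2004) estimate an endpoint under known normal noise at a logarithmic rate. Brunel, Klusowski, and Yang (2021) give logarithmic upper and lower bounds for convex supports. Hall and Simar (2002) let the noise level tend to zero.

A second group assumes normal noise with unknown variance. Schwarz and Van Bellegem (2010) prove that the model is identified when the law of $X$ gives no mass to some set of positive Lebesgue measure. This result underlies the estimator of Schwarz et al. (2010). Kneip, Simar, and Van Keilegom (2015) estimate the boundary and the variance jointly, at logarithmic rates.

A third group assumes only that the noise is symmetric. Delaigle and Hall (2016) exploit the fact that such a noise leaves the phase of the characteristic function unchanged, provided its own characteristic function is positive. Florens, Simar, and Van Keilegom (2020) study model (1.1) with symmetric noise and approximate the law of $U$ by a flexible parametric family built from Laguerre polynomials. Their model is the closest to ours. We are not aware of a polynomial rate for it over an infinite-dimensional class of inefficiency laws.

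Fast rates are known in two neighbouring problems. Under normal noise, a density that is supersmooth on the whole line can be estimated faster than logarithmically (Butucea & Tsybakov, 2008), but such a density has no frontier. Goldenshluger, Tsybakov, and Zeevi (2006) locate a jump at a nearly parametric rate in a white noise convolution model. Their convolution kernel is known and has a polynomially decaying Fourier transform. They also require the derivative of the signal to be analytic across the jump, which excludes the exponential density.

Our estimator combines three existing ideas. The use of the phase follows Delaigle and Hall (2016). Reading the position of a singularity from the expansion of a Fourier transform at infinity goes back to Eckhoff (1995) and Batenkov and Yomdin (2012). Extrapolation from Chebyshev nodes is due to Hoel and Levine (1964); see Demanet and Townsend (2019) for noisy analytic functions. What is new here is the use of an expansion of growing order under unknown supersmooth noise, the resulting rates and confidence intervals, and the lower bounds.

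## 3 A new estimator of the boundary from noisy observations

### 3.1 Identification of the boundary

Let $Z_1,\dots,Z_n$ be independent copies of $Z$ in (1.1), with $U$ and $\varepsilon$ independent. Write $\psi^V(t)=\mathbb E e^{itV}$. Symmetry of the noise alone does not identify $\varphi$, because a bounded symmetric summand can be moved from $\varepsilon$ to $U$.

For $\gamma\ge0$, $0<\beta\le2$ and $A\ge1$, let $\mathcal M=\mathcal M(\gamma,\beta,A)$ be the set of models with $|\varphi|\le A$ that satisfy the following two conditions.

**(I)** The density of $U$ is $f(u)=u^{\alpha-1}g(u)$ for $u>0$, where $1/A\le\alpha\le A$, $g\in C^\infty[0,\infty)$, $g(0)\ge1/A$ and

$$\int_0^\infty(1+u^{\alpha-1})\,|g^{(j)}(u)|\,\mathrm du\le A^{j+1}(j!)^\gamma,\qquad j=0,1,2,\dots$$

**(E)** The law of $\varepsilon$ is symmetric and $\psi^\varepsilon(t)\ge A^{-1}\exp(-A|t|^\beta)$ for all $t$.

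Let $\mathcal M_N(\gamma,A)$ be the subset of $\mathcal M(\gamma,2,A)$ in which $\varepsilon\sim N(0,\sigma^2)$ for some unknown $\sigma^2\in[0,2A]$.

Each of the following examples holds for a suitable $A$. Condition (I) holds with $\gamma=0$ for gamma laws of a given shape whose rate is mixed arbitrarily over a compact subset of $(0,\infty)$. By Cauchy's estimates, it holds with $\gamma=1/2$ for half-normal and truncated normal laws and their mixtures over compact parameter sets, and with $\gamma=1$ for the half-Cauchy law. Condition (E) holds with $\beta=2$ for every scale mixture of centred normal laws, with $\beta=1$ for Student and logistic laws, and with any $\beta$ for the Laplace law. The noise need not have any moment.

When $\psi^Z$ has no zero on $[t,2t]$, let $\Delta(t)$ be the increment of a continuous logarithm of $\psi^Z$ from $t$ to $2t$.

**Proposition 3.1.** *In $\mathcal M$, the function $\Delta(t)$ is defined for all large $t$, and $\varphi=\lim_{t\to\infty}\operatorname{Im}\Delta(t)/t$. In $\mathcal M_N$, we also have $\sigma^2=-\tfrac23\lim_{t\to\infty}\operatorname{Re}\Delta(t)/t^2$.*

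### 3.2 The estimator and its rate

Normal noise hides the frequencies beyond a multiple of $\sqrt{\log n}$. Evaluating the ratios of Proposition 3.1 at one visible frequency therefore gives a logarithmic rate. We show that both ratios are very close to polynomials in $t^{-2}$. The limit can thus be reached by extrapolating the visible frequencies to $t^{-2}=0$.

Choose an integer $k\ge1$ and frequencies $\tau\ge1$ and $T\ge2\tau$. For $j=0,\dots,k$, put

$$x_j=\frac{\tau^{-2}+T^{-2}}2+\frac{\tau^{-2}-T^{-2}}2\cos\frac{j\pi}k,\qquad t_j=x_j^{-1/2},\qquad w_j=\prod_{l\ne j}\frac{x_l}{x_l-x_j}.$$

Let $\hat\psi(t)=n^{-1}\sum_{a=1}^n e^{itZ_a}$ and $N=\lceil T^2\rceil$. With $\operatorname{Log}$ the principal logarithm, define

$$\hat\Delta(t)=\sum_{l=1}^N\operatorname{Log}\frac{\hat\psi(t+lt/N)}{\hat\psi(t+(l-1)t/N)} .$$

The estimators are

$$\hat\varphi=\sum_{j=0}^kw_j\frac{\operatorname{Im}\hat\Delta(t_j)}{t_j},\qquad \hat\sigma^2=-\frac23\sum_{j=0}^kw_j\frac{\operatorname{Re}\hat\Delta(t_j)}{t_j^2}. \tag{3.1}$$

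They are set to zero if $\hat\psi$ vanishes at one of the points used. No numerical optimization is involved. In bounds on expected errors, $\hat\varphi$ is truncated to $[-A,A]$ and $\hat\sigma^2$ to $[0,2A]$.

With $C_1$ large enough and then $c_1>0$ small enough, we use the tuning

$$\begin{aligned}&k=\lceil\log n\rceil, &&\tau=C_1k^\gamma, && T=k^{(1+\gamma)/(1+\beta)} &&\text{if }\beta\gamma<1,\\ &k=\lfloor c_1(\log n)^{1/(\beta\gamma)}\rfloor, &&\tau=C_1k^\gamma, && T=2\tau &&\text{if }\beta\gamma\ge1.\end{aligned} \tag{3.2}$$

Here and below, $c$ and $C$, with or without indices, are positive constants that depend only on $(\gamma,\beta,A)$. Unindexed constants may change from line to line. Define

$$R_n=\inf_{\tilde\varphi}\sup_{\mathcal M}\mathbb E|\tilde\varphi-\varphi|,\qquad\theta=\frac{\beta(1+\gamma)}{1+\beta},$$

where the infimum is over all estimators.

**Theorem 3.2.** *There is $A_0=A_0(\beta)$ such that the following holds for $A\ge A_0$ and all large $n$.*

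*(i) If $\beta\gamma<1$, then $\theta<1$ and*
$$n^{-1/2}\exp\{c(\log n)^\theta\}\le R_n\le n^{-1/2}\exp\{C(\log n)^\theta\}.$$

*(ii) If $\beta\gamma=1$, then $n^{-1/2+c}\le R_n\le n^{-c}$.*

*(iii) If $\beta\gamma>1$, then*
$$\exp\{-C(\log n)^{1/(\beta\gamma)}\}\le R_n\le\exp\{-c(\log n)^{1/(\beta\gamma)}\}.$$

*The upper bounds hold for every $A\ge1$ and are attained by $\hat\varphi$ with the tuning (3.2).*

These lower bounds use the freedom to perturb the noise. The next result shows that the threshold for polynomial rates stays the same in the normal model of Schwarz et al. (2010), and even when the noise is known.

**Theorem 3.3.** *Over $\mathcal M_N(\gamma,A)$, both $\mathbb E|\hat\varphi-\varphi|$ and $\mathbb E|\hat\sigma^2-\sigma^2|$ satisfy the upper bounds of Theorem 3.2 with $\beta=2$. If $\gamma>1/2$ and $A\ge A_0(2)$, then for large $n$ every estimator of $\varphi$ has maximal risk at least*

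$$\exp\{-C(\log n)^{3/(2+2\gamma)}\}$$

*over the subset of $\mathcal M_N(\gamma,A)$ where $\sigma=1$. Hence, for $A\ge A_0(2)$, the frontier is estimable at a polynomial rate over $\mathcal M_N(\gamma,A)$ if and only if $\gamma\le1/2$.*

If $\mathbb EZ^2<\infty$, the mean inefficiency is $\mathbb EU=\mathbb EZ-\varphi$. It is estimated by $\bar Z_n-\hat\varphi$ at the same rate as the frontier.

### 3.3 Confidence intervals

When $\beta\gamma<1$, the bias of $\hat\varphi$ is negligible compared with its standard deviation, even at the optimal tuning. Define

$$\hat I(z)=\sum_{j=0}^k\frac{w_j}{t_j}\operatorname{Im}\left\{\frac{e^{2it_jz}}{\hat\psi(2t_j)}-\frac{e^{it_jz}}{\hat\psi(t_j)}\right\},\qquad\hat v=\frac1n\sum_{a=1}^n\hat I(Z_a)^2 .$$

**Theorem 3.4.** *Let $\beta\gamma<1$. Suppose that $k=\lceil\log n\rceil$, $\tau\ge C_1k^\gamma$, $T/\tau\to\infty$ and $T^\beta/\log n\to0$. Then*

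$$\sup_{\mathcal M}\ \sup_{x\in\mathbb R}\left|\mathbb P\left(\frac{\hat\varphi-\varphi}{\sqrt{\hat v/n}}\le x\right)-\mathbb P\big(N(0,1)\le x\big)\right|\le n^{-1/2+o(1)} .$$

*Moreover, $\hat v\le n^{o(1)}$ with probability at least $1-1/n$, uniformly over $\mathcal M$. With the tuning (3.2), this bound is $\exp\{C(\log n)^\theta\}$.*

The interval $\hat\varphi\pm1.96\sqrt{\hat v/n}$ thus has uniform asymptotic coverage of 95% and length at most $n^{-1/2+o(1)}$. The conditions on the tuning hold for large $n$ with

$$\tau=k^{1/\beta}/(\log k)^2,\qquad T=k^{1/\beta}/\log k .$$

This choice works for every $A$ and every $\gamma<1/\beta$, so neither needs to be known. With $\beta=2$, it covers all noise laws allowed by (E) and all inefficiency laws with $\gamma<1/2$.

## 4 Frontier estimation in the presence of noise

We now observe independent copies $(Z_a,Y_a)$ of $(Z,Y)$, where the output $Y\in\mathbb R^q_+$ is measured without error. The case of a noisy output and exact inputs follows by exchanging roles and changing signs.

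One can condition on $Y\ge y$, as Cazals et al. (2002) and Schwarz et al. (2010) do. Suppose that $\varepsilon$ is independent of $(X,Y)$ and satisfies (E), that $\mathbb P(Y\ge y)>0$, and that the law of $X-\varphi(y)$ given $Y\ge y$ satisfies (I). Section 3 then applies to the subsample $\{Z_a:Y_a\ge y\}$, and the dimension $q$ does not affect the rate.

It is often more natural to impose (I) given $Y=y$. Write $Z=\varphi(Y)+U+\varepsilon$, where $U$ and $\varepsilon$ are independent given $Y$ and both conditional laws may depend on $Y$. Fix a point $y_0$ and constants $s>0$ and $L\ge1$. We assume the following on the ball of radius $1/L$ around $y_0$.

(a) The density of $Y$ lies between $1/L$ and $L$.

(b) The conditional model at $Y=y_0$ belongs to $\mathcal M(\gamma,\beta,A)$.

(c) For every $t$, the function $y\mapsto\mathbb E(e^{itZ}\mid Y=y)$ has Hölder norm of order $s$ at most $L(1+|t|)^L$.

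For instance, (c) holds for some $L$ if $Z=\varphi(Y)+\lambda(Y)U_0+\sigma(Y)\varepsilon_0$, the three functions are Hölder of order $s$, and $U_0,\varepsilon_0$ are independent of $Y$ with $\lceil s\rceil$ finite moments.

Let $\hat\varphi(y_0)$ be (3.1) with $\hat\psi(t)$ replaced by the local polynomial regression of $e^{itZ_a}$ on $Y_a$ at $y_0$. We use degree $\lceil s\rceil-1$, a uniform kernel and bandwidth $h=n^{-1/(2s+q)}$. In the next result, the constants, including $c_1$ in (3.2), may also depend on $(s,q,L)$.

**Proposition 4.1.** *Assume (a)–(c) and use the tuning (3.2). If $\beta\gamma<1$, then with probability at least $1-C/n$,*

$$|\hat\varphi(y_0)-\varphi(y_0)|\le n^{-s/(2s+q)}\exp\{C(\log n)^\theta\}.$$

*If $\beta\gamma=1$, the same holds with the bound $Cn^{-c}$. If $A$ and $L$ are large enough, no estimator has error $o_{\mathbb P}(n^{-s/(2s+q)})$ uniformly under (a)–(c).*

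The rate $n^{-s/(2s+q)}$ is that of ordinary nonparametric regression (Stone, 1980). Local likelihood methods reach regression rates by making both laws locally parametric (Kumbhakar, Park, Simar, & Tsionas, 2007). When $\beta\gamma<1$, replacing that assumption by (I) and (E) costs at most a factor $n^{o(1)}$.

## 5 Conclusion and further research

Over the classes considered here, the difficulty of locating a frontier depends on whether $\beta\gamma$ is below, at or above one. Below one, an almost parametric rate and valid confidence intervals are available with no parametric model for either component. The smoothness class that contains the half-normal law lies exactly on the critical line when the noise is normal.

The results have several limits. Condition (I) concerns the whole half-line and excludes densities with a second jump or a kink. The bounds match only up to constants in the exponent, so the exact power of $n$ in the critical case is unknown. In the normal model, we have proved that the threshold $\gamma=1/2$ is sharp, but not that the rates on either side are. Adaptation across the three regimes is also open. Finally, the results are asymptotic and we report no simulations. The factor $n^{o(1)}$ may be large at common sample sizes, and a data-driven choice of $(k,\tau,T)$ would be useful in applications.

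## A Proofs

### A.1 Proof of Proposition 3.1

We first expand $\psi^U$ with constants that are explicit in the order of the expansion. The integration by parts is that of Erdélyi (1956). We write $(i/t)^a=e^{i\pi a/2}t^{-a}$.

**Lemma A.1.** *There is $C_0\ge1$ with the following property. Let $U$ satisfy (I), let $k\ge1$ and put $B=C_0k^\gamma$. Then there are real numbers $d_1,\dots,d_{2k-1}$ and a continuous function $\ell$ such that, for $t\ge2B$,*

$$\psi^U(t)=g(0)\Gamma(\alpha)(i/t)^\alpha e^{\ell(t)},\qquad|\ell(t)|\le\log2,\qquad\Big|\ell(t)-\sum_{j=1}^{2k-1}d_j(i/t)^j\Big|\le4(B/t)^{2k}.$$

*Proof.* Fix $t\ge1$. Put $h_0(u)=u^{\alpha-1}e^{itu}$ and, for $j\ge1$,

$$h_j(u)=\frac{i^j}{(j-1)!}\int_0^\infty s^{j-1}(u+is)^{\alpha-1}e^{it(u+is)}\,\mathrm ds .$$

For $j\geq1$, the function $h_j$ is continuous on $[0,\infty)$ and $h_j'=-h_{j-1}$ on $(0,\infty)$. Also, for $j\ge0$,

$$h_{j+1}(0)=\frac{\Gamma(\alpha+j)}{j!}(i/t)^{\alpha+j},\qquad\frac{\Gamma(\alpha+j)}{\Gamma(\alpha)\,j!}\le A^j .$$

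Since $|u+is|^{\alpha-1}$ is at most $u^{\alpha-1}$ for $\alpha<1$ and at most $2^A(u^{\alpha-1}+s^{\alpha-1})$ for $\alpha\ge1$, we have $|h_j(u)|\le(C/t)^j(1+u^{\alpha-1})$.

By (I), each product $g^{(j)}h_{j+1}$ is integrable and has an integrable derivative, so it vanishes at infinity. Integrating by parts $m=2k+\lceil A\rceil$ times gives

$$\psi^U(t)=\sum_{j<m}g^{(j)}(0)h_{j+1}(0)+\int_0^\infty g^{(m)}h_m=g(0)\Gamma(\alpha)(i/t)^\alpha\{p(i/t)+\rho(t)\}.$$

Here $p(z)=1+\sum_{j=1}^{m-1}a_jz^j$ has real coefficients. Since $|g^{(j)}(0)|\le\int|g^{(j+1)}|\le A^{j+2}((j+1)!)^\gamma$ and $\alpha\le m-2k$, we obtain

$$|a_j|\le(A^5m^\gamma)^j,\qquad|\rho(t)|\le t^\alpha(Cm^\gamma/t)^m\le(Cm^\gamma)^mt^{-2k}.$$

Now $m\le Ck$ and $k^{\gamma\lceil A\rceil}\le C^k$. For $C_0$ large enough, it follows that $|a_j|\le(B/5)^j$ and $|\rho(t)|\le(B/t)^{2k}$.

Hence $|p(z)-1|\le1/4$ for $|z|\le1/B$, and $|\rho(t)|\le1/4$ for $t\ge2B$. Put $\ell(t)=\operatorname{Log}\{p(i/t)+\rho(t)\}$. Then $|\ell(t)|\le\log2$ and $|\ell(t)-\operatorname{Log}p(i/t)|\le2(B/t)^{2k}$. The function $\operatorname{Log}p$ is analytic and bounded by one on $|z|\le1/B$. Its Taylor coefficients $d_j$ are real and satisfy $|d_j|\le B^j$. The terms with $j\ge2k$ therefore contribute at most $2(B/t)^{2k}$. □

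Since $\psi^\varepsilon$ is real and positive, Lemma A.1 gives, for $t\ge2B$,

$$\Delta(t)=i\varphi t-\alpha\log2+\ell(2t)-\ell(t)+\log\frac{\psi^\varepsilon(2t)}{\psi^\varepsilon(t)} . \tag{A.1}$$

The last term is real, and it equals $-\frac32\sigma^2t^2$ for normal noise. Proposition 3.1 follows because $\ell$ is bounded. □

### A.2 Proof of the upper bounds in Theorems 3.2 and 3.3

Take $C_1\ge e^2C_0$. Put $\Lambda=\sum_j|w_j|$ and $\mu=\min_{\tau\le t\le2T}|\psi^Z(t)|$. The next lemma is deterministic and applies to any function $\hat\psi$.

**Lemma A.2.** *In $\mathcal M$, let $\tau\ge C_1k^\gamma$ and $T\ge\max(2\tau,A)$. Then*

$$1\le\Lambda\le e^{3k\tau/T},\qquad1/\mu\le Ce^{CT^\beta}. \tag{A.2}$$

*Suppose that $|\hat\psi-\psi^Z|\le\eta\le\mu/8$ at all the points used in (3.1), and put $\zeta=\hat\psi/\psi^Z-1$. Then*

$$|\hat\varphi-\varphi|\le4\Lambda\eta/\mu+8e^{-2k}, \tag{A.3}$$

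$$\Big|\hat\varphi-\varphi-\sum_j\frac{w_j}{t_j}\operatorname{Im}\{\zeta(2t_j)-\zeta(t_j)\}\Big|\le2\Lambda(\eta/\mu)^2+8e^{-2k}. \tag{A.4}$$

*In $\mathcal M_N$, the bound (A.3) also holds for $|\hat\sigma^2-\sigma^2|$.*

*Proof.* By Lagrange interpolation, $\sum_jw_jP(x_j)=P(0)$ for every polynomial $P$ of degree at most $k$. In particular, $\sum_jw_j=1$. The signs of the $w_j$ alternate. The Chebyshev polynomial $\mathsf T_k$, transported to $[T^{-2},\tau^{-2}]$, takes the value $(-1)^j$ at $x_j$. Therefore

$$\Lambda=\mathsf T_k\Big(\frac{T^2+\tau^2}{T^2-\tau^2}\Big)\le\Big(\frac{T+\tau}{T-\tau}\Big)^k\le e^{3k\tau/T}.$$

The bound on $1/\mu$ follows from (E) and from $|\psi^U(t)|\ge ct^{-A}$, which Lemma A.1 provides.

We next bound the bias. The imaginary part of $\sum_jd_j(i/t)^j$ contains only odd powers of $1/t$. By (A.1), there is thus a polynomial $P$ of degree at most $k$ with $P(0)=\varphi$ such that

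$$|\operatorname{Im}\Delta(t)/t-P(t^{-2})|\le8(B/t)^{2k}\le8e^{-4k},\qquad t\ge\tau .$$

Since $\Lambda\le e^{3k/2}$, the sum $\sum_jw_j\operatorname{Im}\Delta(t_j)/t_j$ is within $8e^{-2k}$ of $\varphi$. The real part of $\sum_jd_j(i/t)^j$ contains only even powers, of order at most $2k-2$. For normal noise, the same argument therefore applies to $-\frac23\operatorname{Re}\Delta(t)/t^2$, with $P(0)=\sigma^2$.

It remains to compare $\hat\Delta$ with $\Delta$. Let $\mathcal L$ be a continuous logarithm of $\psi^Z$ on $[\tau,2T]$. At the points used, $\mathcal L+\operatorname{Log}(1+\zeta)$ is a logarithm of $\hat\psi$, and $|\operatorname{Log}(1+\zeta)|\le2\eta/\mu\le1/4$. Consecutive points in $\hat\Delta(t_j)$ are at most $1/T$ apart. Between them, the imaginary part of this logarithm changes by at most $A/T+2\log2+1/2<\pi$. The sum defining $\hat\Delta$ therefore telescopes:

$$\hat\Delta(t_j)-\Delta(t_j)=\operatorname{Log}\{1+\zeta(2t_j)\}-\operatorname{Log}\{1+\zeta(t_j)\}.$$

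The claims follow from $t_j\ge1$ and $|\operatorname{Log}(1+\zeta)-\zeta|\le|\zeta|^2$. □

Under (3.2), the conditions on $\tau$ and $T$ hold for large $n$, and the number of points used is at most a power of $\log n$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,

$$|\hat\psi-\psi^Z|\le\eta_n:=3\sqrt{(\log n)/n}\quad\text{at all the points used.} \tag{A.5}$$

After truncation, the complementary event adds at most $2A/n$ to the risk.

If $\beta\gamma<1$, then $k\tau/T=C_1k^\theta$ and $T^\beta=k^\theta$. Thus $\Lambda/\mu\le\exp\{C(\log n)^\theta\}$ and $\eta_n\le\mu/8$ for large $n$. Since $e^{-2k}\le n^{-2}$, (A.3) gives the upper bound in (i).

If $\beta\gamma\ge1$, then $\Lambda/\mu\le C\exp(Ck^{\beta\gamma})\le Cn^{1/4}$ for $c_1$ small enough. Now (A.3) gives the bound $Cn^{-1/5}+8e^{-2k}$, which proves the upper bounds in (ii) and (iii). The same bounds hold for $\hat\sigma^2$ in $\mathcal M_N$. □

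### A.3 Proof of the lower bounds in Theorems 3.2 and 3.3

We build two models whose frontiers differ by $\delta$. A shift by $\delta$ multiplies the characteristic function by $e^{i\delta t}$. We imitate this factor by $e^{i\delta t(1-Q(t))}$, where $Q$ is small at the visible frequencies, and then distribute the imitation between the inefficiency and the noise.

Let $Q$ be a rational function without real poles such that $1-Q(t)=O(t^{-2})$ at infinity. We consider two cases.

(S) $Q$ is even and real on $\mathbb R$.

(N) $\beta=2$, $Q(-t)=\overline{Q(t)}$ on $\mathbb R$, and all poles of $Q$ lie in the lower half-plane.

By partial fractions, there is a real integrable function $r$ with $\int e^{itu}r(u)\,\mathrm du=it(1-Q(t))$. It is odd in case (S) and vanishes for $u<0$ in case (N). In both cases,

$$r(u)=\frac1{2\pi}\oint_{\mathcal C}it(1-Q(t))e^{-itu}\,\mathrm dt,\qquad u>0, \tag{A.6}$$

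where $\mathcal C$ runs clockwise around the poles in the lower half-plane. Put

$$D=\sup_{t\in\mathbb R}e^{-|t|^\beta/4}\big(|Q(t)|+|Q'(t)|\big),\qquad\omega(u)=(1+|u|)^2 .$$

**Lemma A.3.** *Let $A\ge A_0(\beta)$. Suppose that, for some $H\geq1$, $\kappa\ge1$ and $0<\nu\le1$,*

$$|r^{(j)}(u)|\le H(2\kappa^\gamma)^je^{-\nu u},\qquad u>0,\ j\ge0. \tag{A.7}$$

*Let $0<\delta\le c_2\nu^3e^{-\gamma\kappa}/H$, where $c_2$ is a small absolute constant. Then $\mathcal M$ contains two models, with frontiers $\delta$ and $0$, in which $Z$ has densities $q_0$ and $q_1$ with the following properties.*

- *In case (S), $\int(q_1-q_0)^2/q_0\le C\delta^2D^2$.*
- *In case (N), $\int|q_1-q_0|\le C\delta D$, and both models have $N(0,1)$ noise.*

*Proof.* *The first model.* Its frontier is $\delta$, and its inefficiency density is $f_0(u)=\int_0^1\lambda e^{-\lambda u}\,\mathrm d\lambda$. We have $f_0(0)=1/2$, $\int|f_0^{(j)}|\le1$ and $c\le\omega f_0\le C$ on $[0,\infty)$.

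In case (N), the noise $\varepsilon_0$ is standard normal, and we put $G(t)=e^{-t^2/2}$. In case (S), it is a sum $\varepsilon_0=V+V'$ of independent variables. The variable $V$ has density $p_V=1/(2\omega)$. The variable $V'$ has characteristic function $G(t)=\exp\{1-(1+t^2)^{\beta/2}\}$; this is a normal variance mixture because $(1+x)^{\beta/2}-1$ is a Bernstein function. As $V$ is a mixture of Laplace laws,

$$\psi^V(t)=\int_0^\infty\frac{\lambda^2e^{-\lambda}}{\lambda^2+t^2}\,\mathrm d\lambda\ge\frac{e^{-1}}{1+t^2}.$$

Hence, for $A\ge A_0(\beta)$, condition (E) holds for $\psi^{\varepsilon_0}$ in case (N) and even for $\psi^{\varepsilon_0}/2$ in case (S). Let $p_0$ be the density of $\varepsilon_0$.

*Two norms.* For functions on $\mathbb R$, the norm $\|h\|_\omega=\int\omega|h|$ is submultiplicative under convolution, because $\omega(u+v)\le\omega(u)\omega(v)$. For functions that are smooth on $[0,\infty)$ and zero elsewhere, put

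$$\|h\|_\gamma=\sum_{j\ge0}4^{-j}(j!)^{-\gamma}\int_0^\infty|h^{(j)}| .$$

On $[0,\infty)$ we have

$$(h_1*h_2)^{(l)}=h_1^{(l)}*h_2+\sum_{j<l}h_1^{(j)}(0)\,h_2^{(l-1-j)},\qquad|h_1^{(j)}(0)|\le\int_0^\infty|h_1^{(j+1)}| .$$

Together with $l!\ge j!\,(l-j)!$, this gives $\|h_1*h_2\|_\gamma\le2\|h_1\|_\gamma\|h_2\|_\gamma$. Consequently $\mathcal E(h)=\sum_{l\ge1}h^{*l}/l!$ has norm at most $2\|h\|$, in either norm, when $\|h\|$ is small.

*The second model.* In case (S), put $r_+=2\delta r\mathbb 1_{(0,\infty)}$ and $r_e(u)=\delta r(|u|)$. In case (N), put $r_+=\delta r$ and $r_e=0$. In both cases, $\delta r=r_+-r_e$, the function $r_e$ is even, and $a:=\int r_+=\int r_e$. Since $\sum_j2^{-j}(\kappa^j/j!)^\gamma\le2e^{\gamma\kappa}$, (A.7) shows that $\|r_+\|_\gamma$, $\|r_+\|_\omega$, $\|r_e\|_\omega$ and $|a|$ are at most an absolute multiple of $c_2$.

The second model has frontier $0$, and its inefficiency and noise densities are

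$$f_1=e^{-a}\{f_0+f_0*\mathcal E(r_+)\},\qquad p_1=e^{a}\{p_0+p_0*\mathcal E(-r_e)\}.$$

Both integrate to one. They are nonnegative for small $c_2$, because $f_0(u-v)\le C\omega(v)f_0(u)$ for $0\le v\le u$ and $p_V(u-v)\le\omega(v)p_V(u)$ for all $u,v$.

For small $c_2$, we also have $\|f_1\|_\gamma\le2$ and $f_1(0)=e^{-a}/2\ge1/4$. Thus $f_0$ and $f_1$ satisfy (I) with $\alpha=1$ when $A\ge4$. In case (N), $p_1=p_0$. In case (S), $p_1$ is even and its Fourier transform is $\psi^{\varepsilon_0}(t)\exp\{a-\int e^{itu}r_e(u)\,\mathrm du\}\ge\psi^{\varepsilon_0}(t)/2$. Both models therefore belong to $\mathcal M$.

*The distance.* Let $\chi$ be the Fourier transform of $f_0*p_V$ in case (S) and of $f_0$ in case (N). These densities are bounded by $C/\omega$, so $\chi$ and $\chi'$ are square integrable. The Fourier transforms of $q_0$ and $q_1$ are $\chi Ge^{i\delta t}$ and $\chi Ge^{i\delta t(1-Q)}$. Their difference is $\chi F$, where

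$$F(t)=G(t)e^{i\delta t}\big(e^{-i\delta tQ(t)}-1\big).$$

The real part of $-i\delta tQ(t)$ is that of the Fourier transform of $\delta r$, and so it is at most one. Using $|G'|\le2|t|G$, we get

$$|F|+|F'|\le C\delta(1+t^2)G\,(|Q|+|Q'|)\le C\delta D .$$

Plancherel's identity gives $\int\omega(q_1-q_0)^2\le C\delta^2D^2$. In case (N), the claim follows from the Cauchy–Schwarz inequality. In case (S), it follows from $q_0\ge c/\omega$, which holds because $q_0$ is the convolution of $p_V$ with a fixed law shifted by $\delta\le1$. □

By Le Cam's two-point argument (Tsybakov, 2009, Chapter 2), the maximal risk over the two models is at least $\frac\delta2(1-\mathrm{TV})$, where TV is the total variation distance between the laws of the samples. The risk is therefore at least $\delta/4$ for large $n$ if $n\delta^2D^2\to0$ in case (S), or if $n\delta D\to0$ in case (N). We now make three choices of $Q$.

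**Theorem 3.2 (i) and (ii).** Let $\beta\gamma\le1$, so that $\theta\le1$. Put $k=\lfloor c_3\log n\rfloor$, $b=k^\gamma$ and $T=k^{(1+\gamma)/(1+\beta)}\ge b$. Let $x(t)=b^2/(b^2+t^2)$ and $\bar x=x(T)\le1/2$. Define $Q(t)=P(x(t))$, where

$$P(x)=\mathsf T_k\Big(\frac{1+\bar x-2x}{1-\bar x}\Big)\Big/\,\mathsf T_k\Big(\frac{1+\bar x}{1-\bar x}\Big).$$

Since $P(0)=1$, we are in case (S). We have $|P|\le1$ on $[0,1]$, and $|P|\le2e^{-2k\sqrt{\bar x}}\le2e^{-kb/T}$ on $[\bar x,1]$. Apply Markov's inequality for polynomials on these two intervals and use $|x'(t)|\le1$. Since $kb/T=T^\beta=k^\theta$, we obtain

$$D\le Ck^2\big(e^{-kb/T}+e^{-T^\beta/4}\big)\le Ck^2e^{-k^\theta/4}.$$

In (A.6), take the circle $|t+ib|=b/2$. On it, $|t|\le2k^\gamma$, $\operatorname{Im}t\le-1/2$ and $|x(t)|\le4/3$. As $|\mathsf T_k(z)|\le(2|z|+1)^k$, we have $|Q|\le18^k$ there. So (A.7) holds with $\kappa=k$, $\nu=1/2$ and $H=Cb^218^k$, and Lemma A.3 allows every $\delta\le e^{-C_4k}$.

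Choose $c_3=1/(4C_4+4)$ and $\delta=n^{-1/2}e^{k^\theta/8}$. This value is allowed, and $n\delta^2D^2\le Ck^4e^{-k^\theta/4}\to0$. This proves the lower bound in (i). It also proves the one in (ii), where $\theta=1$.

**Theorem 3.2 (iii).** Put $K=\lceil\log n\rceil$, $T=(4K)^{1/\beta}$ and

$$Q(t)=\frac{t^{2K}}{t^{2K}+(2T)^{2K}} .$$

We are again in case (S). Since $Q'=2KQ(1-Q)/t$, the sum $|Q|+|Q'|$ is at most $3K4^{-K}$ on $[-T,T]$ and at most $3K$ elsewhere. Hence $D\le6K/n$.

The function $it(1-Q(t))$ has $K$ simple poles in the lower half-plane. Each has modulus $2T$, imaginary part at most $-2T\sin(\pi/2K)\le-1/K$, and a residue of modulus $2T^2/K$. So (A.7) holds with $\kappa=T^{1/\gamma}$, $\nu=1/K$ and $H=2T^2$. For large $n$, we may take $\delta=e^{-(\gamma+1)\kappa}$, and then $n\delta^2D^2\to0$. As $\kappa\le C(\log n)^{1/(\beta\gamma)}$, the claim follows.

**Theorem 3.3.** Let $\gamma>1/2$. Put $K=\lceil4\log n\rceil$, $b=2\sqrt K$, $\xi(t)=b/(b-it)$ and

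$$Q=(1-\xi)^K(1+K\xi).$$

Since $1-Q=O(\xi^2)$, we are in case (N). On $\mathbb R$, each of $|\xi|$, $|1-\xi|$ and $|\xi'|$ is at most one, and $Q'=-K(K+1)\xi(1-\xi)^{K-1}\xi'$. On $[-b,b]$, we have $|1-\xi|^2\le1/2$. Hence $D\le CK^2(2^{-K/2}+e^{-K})=o(1/n)$.

Let $\kappa=K^{3/(2+2\gamma)}$ and $S=2\kappa^\gamma$. Because $\gamma>1/2$, we have $S\ge2b$ for large $n$. In (A.6), take the boundary of $\{|t|\le S,\ \operatorname{Im}t\le-b/2\}$. On its straight part, $|1-\xi|=1$ and $|\xi|\le2$. On its circular part, $|\xi|\le2b/S$. Therefore

$$|Q|\le(1+2K)e^{2Kb/S}=(1+2K)e^{2\kappa}$$

on the contour. So (A.7) holds with $\nu=1$ and $H=CKS^2e^{2\kappa}$. For large $n$, we may take $\delta=e^{-(\gamma+3)\kappa}$, and $n\delta D\to0$. This is the stated lower bound. It exceeds every negative power of $n$ because $3/(2+2\gamma)<1$. □

### A.4 Proof of Theorem 3.4

All bounds below are uniform over $\mathcal M$. Define $I$ like $\hat I$, with $\psi^Z$ in place of $\hat\psi$, and put $v=\mathbb EI(Z)^2$. Both $|I|$ and $|I'|$ are bounded by $M=3\Lambda/\mu$, and $M=n^{o(1)}$ by (A.2). Direct computation gives

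$$\mathbb EI(Z)=0,\qquad\mathbb EI'(Z)=\sum_jw_j=1 .$$

We first use the second identity to bound $v$ from below. For $a,\lambda\in(0,1]$, let $J$ be $I$ truncated to $[-\lambda,\lambda]$. Since $Z$ has a density, Chebyshev's inequality gives $1\le\mathbb EJ'(Z)+Mv/\lambda^2$. By (I), we have $\mathbb P(U\le a)\le Ca^{1/A}$ and $f(a)\le\int_a^\infty|f'|\le C/a$. Conditioning on $\varepsilon$ and integrating by parts over $u>a$, we find

$$1\le C\lambda/a+CMa^{1/A}+Mv/\lambda^2 .$$

Take $C\ge1$, $a=(4CM)^{-A}$ and $\lambda=a/(4C)$. This yields $v\ge cM^{-2A-1}=n^{-o(1)}$.

The bound (A.5) remains valid under the present tuning. On that event, (A.4) gives

$$\Big|\hat\varphi-\varphi-\frac1n\sum_{a=1}^nI(Z_a)\Big|\le n^{-1+o(1)} .$$

On the same event, $\sup|\hat I-I|\le C\Lambda\eta_n/\mu^2=n^{-1/2+o(1)}$ and $\hat v\le M^2$. The last inequality and (A.2) prove the claims about the size of $\hat v$.

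Put $S_n=(nv)^{-1/2}\sum_aI(Z_a)$. By Hoeffding's inequality, with probability at least $1-C/n$ we also have $|S_n|\le n^{o(1)}$ and $|\hat v/v-1|\le n^{-1/2+o(1)}$. The studentized statistic then differs from $S_n$ by at most $n^{-1/2+o(1)}$. Finally, by the Berry–Esseen theorem, the distribution function of $S_n$ is uniformly within $CM/\sqrt{nv}=n^{-1/2+o(1)}$ of the standard normal one. □

### A.5 Proof of Proposition 4.1

The local polynomial estimator has the form $\hat\psi(t)=\sum_aW_ae^{itZ_a}$. The weights depend only on $Y_1,\dots,Y_n$ and vanish when $|Y_a-y_0|>h$.

By (a), the expectation of the local design matrix, normalized by $nh^q$, has eigenvalues bounded away from zero and infinity. By Bernstein's inequality, the matrix itself has this property with probability at least $1-C/n$. On that event, the weights reproduce polynomials of degree less than $s$, at most $Cnh^q$ of them are nonzero, and $|W_a|\le C/(nh^q)$.

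Condition (c) bounds the conditional bias by $C(1+|t|)^Lh^s$. Hoeffding's inequality, applied given the outputs, bounds the stochastic error by $C\sqrt{(\log n)/(nh^q)}$ at all the points used, with probability at least $1-C/n$. By (b), Lemma A.2 therefore applies with $\eta=n^{-s/(2s+q)}(\log n)^C$. The upper bounds follow as in Section A.2. When $\beta\gamma=1$, we choose $c_1$ so that $\Lambda/\mu\le Cn^{s/(4s+2q)}$.

For the lower bound, let $Y$ be uniform on a unit cube centred at $y_0$. Let $U$ be standard exponential and $\varepsilon$ standard Laplace, both independent of $Y$. Compare a constant frontier with the same frontier plus $c\,h^s\mathcal K((y-y_0)/h)$, where $\mathcal K$ is smooth and compactly supported with $\mathcal K(0)=1$. Both models satisfy (a)–(c) for large $A$ and $L$.

The Kullback–Leibler divergence between two Laplace laws that differ by a shift $d$ is at most $d^2/2$, and adding $U$ does not increase it. The divergence between the laws of the two samples is thus at most $Cc^2nh^{2s+q}=Cc^2$. For small $c$, Le Cam's two-point argument shows that the error is at least $ch^s/2$ with probability at least $1/4$ in one of the two models. □
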